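\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\Sp}{{\mathbb S}}
\newcommand{\R}{{\mathbb R}}

\title{Kissing numbers in consecutive dimensions\\ have bounded ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the kissing numbers satisfy $k(n+1)<\frac{11}{3}k(n)$ in every dimension. More generally, for $\theta\le\pi/2$, adding $m$ dimensions multiplies the maximal size of a spherical code with minimal angle $\theta$ by at most $36\sqrt m/\sin^m(\theta/2)$, whatever the initial dimension. We apply this to codes in spherical caps and to the one-sided kissing number $B(n)$. We also show that both $B(n)-k(n-1)$ and $k(n)-B(n)$ exceed $1.01^n$ for all sufficiently large $n$.
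\end{abstract}

\section{Introduction}

A finite set $C\subset\Sp^{n-1}\subset\R^n$ is a {\em $\theta$--code} if $x\cdot y\le\cos\theta$ for all distinct $x,y\in C$. Let $A(n,\theta)$ be the largest size of such a set, and let $A(n,\theta,\phi)$ be the largest size of one that lies in a closed cap of angular radius $\phi$. The {\em kissing number} and the {\em one-sided kissing number} are
$$
k(n):=A(n,\pi/3),\qquad B(n):=A(n,\pi/3,\pi/2).
$$
We write $\Omega_n(\phi)$ for the normalized measure of a cap of radius $\phi$ in $\Sp^{n-1}$.

\medskip

Delsarte's linear programming bound, the semidefinite bound of Bachoc and Vallentin \cite{BV08} and Musin's extension of it \cite{M19} treat one dimension at a time. For large $n$ the known upper and lower bounds are exponentially far apart. The classical estimates, for $n$ large, are
$$
(2/\sqrt3)^{n}\le k(n)\le 2^{0.402\,n}. \eqno(1)
$$
The lower bound is the greedy bound of Chabauty, Shannon and Wyner, and the upper bound is due to Kabatiansky and Levenshtein \cite{KL}. Estimates of this kind do not exclude an exceptional dimension in which $k(n)$ is far larger than $k(n-1)$.

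\medskip

Consecutive dimensions are linked by the one-sided problem, since $k(n-1)\le B(n)\le k(n)$. Musin \cite{M06} observed that for $n=2,3,4$ the number $B(n)$ equals
$$
\bar K(n):=\frac{k(n-1)+k(n)}2 .
$$
This pattern lies behind the conjectured values of $B(5)$ and $B(24)$ in \cite[5.3]{M19}. He also conjectured \cite{M06,M16} that
$$
\lim_{n\to\infty}B(n)/\bar K(n)=1. \eqno(2)
$$
A first question about (2) is whether the two terms of $\bar K(n)$ always have the same order of magnitude.

\medskip

The standard comparisons between dimensions change the angle. Let $\theta/2\le\phi\le\pi/2$, and define $\theta'\in[\theta,\pi]$ by
$$
\sin(\theta'/2)=\frac{\sin(\theta/2)}{\sin\phi}. \eqno(3)
$$
The Bassalygo--Elias averaging argument gives
$$
\Omega_n(\phi)\,A(n,\theta)\le A(n,\theta,\phi)\le A(n+1,\theta'), \eqno(4)
$$
see \cite{Sid,KL}, and \cite{CZ} for a related bound on sphere packings. If $\phi<\theta\le\pi/2$, then $n+1$ can be replaced by $n-1$ \cite{BM,M08}. However, for a fixed $\theta<\pi/2$ such a cap has exponentially small measure. Barg and Musin \cite{BM} also bound a code in a strip between two parallels by projecting it to the equator, with a new angle that depends on the strip. Sardari and Zargar \cite{SZ} average over strips to improve linear programming bounds by constant factors.

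\medskip

In this paper we compare dimensions at the {\em same} angle. In Section 2 we prove that for $0<\theta\le\pi/2$ and all $n,m\ge1$,
$$
k(n+1)<\frac{11}3\,k(n),\qquad A(n+m,\theta)\le\frac{36\sqrt m}{\sin^m(\theta/2)}\,A(n,\theta).
$$
Since $k(2)=3k(1)$, the first inequality fails if $11/3$ is replaced by $3$. We know of no earlier bound on $k(n+1)/k(n)$ that is independent of $n$.

The proof is elementary, and its two tools, averaging and projection, are those of the papers just cited. The new point is that in half-angle coordinates the condition that projection loses no angle is invariant under dilations. A region that satisfies it can therefore be shrunk to the scale at which the sphere concentrates, and there its measure stays bounded below as $n$ grows.

In Section 3 we show that, for $\theta'\le\pi/2$, the numbers $A(n,\theta,\phi)$ and $A(n-1,\theta')$ agree up to a factor that depends only on $\theta'$. In Section 4 we prove that $k(n-1)$, $B(n)$ and $k(n)$ are separated by exponentially large gaps when $n$ is large. We do not settle conjecture (2).

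\section{New bound for spherical codes}

Throughout this section $0<\theta\le\pi/2$, $s:=\cos\theta$ and $\sigma:=\sin(\theta/2)$.

\begin{defn}
Let $n,m\ge1$. Write a point of\, $\Sp^{n+m-1}$ as $x=(x',u)$, where $x'\in\R^n$ and $u\in\R^m$. For $x'\ne0$ put
$$
p(x):=\frac{x'}{|x'|}\in\Sp^{n-1},\qquad w(x):=\frac{u}{1+|x'|}\in\R^m .
$$
\end{defn}

If $|u|=\sin\alpha$ with $0\le\alpha<\pi/2$, then $|w(x)|=\tan(\alpha/2)<1$.

\begin{defn}
A Borel set $W\subset\R^m$ is {\em $\theta$--admissible} if
$$
2\,v\cdot w\ge s\,(|v|^2+|w|^2)\quad\mbox{for all }v,w\in W. \eqno(5)
$$
Denote by $\mu_{n,m}(W)$ the normalized measure of the set
$$
U(W):=\{x\in\Sp^{n+m-1}:\ x'\ne0,\ w(x)\in W\}.
$$
\end{defn}

\begin{prop}\label{proj}
If $W\subset\R^m$ is $\theta$--admissible, then
$$
\mu_{n,m}(W)\,A(n+m,\theta)\le A(n,\theta).
$$
\end{prop}

\begin{proof}
Let $x,y\in U(W)$, $v=w(x)$ and $w=w(y)$. We have
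$$
x=\frac{\left((1-|v|^2)\,p(x),\ 2v\right)}{1+|v|^2},
$$
and similarly for $y$. Hence
\begin{align*}
(1+|v|^2)(1+|w|^2)(x\cdot y-s)={}&(1-|v|^2)(1-|w|^2)\,(p(x)\cdot p(y)-s)\\
&+4\,v\cdot w-2s\,(|v|^2+|w|^2).
\end{align*}
The second line is non-negative by (5). So $x\cdot y\le s$ implies $p(x)\cdot p(y)\le s$. Therefore $p$ maps every $\theta$--code in $U(W)$ injectively onto a $\theta$--code in $\Sp^{n-1}$.

Now apply a uniformly random rotation to a largest $\theta$--code in $\Sp^{n+m-1}$. The expected number of its points in $U(W)$ is $\mu_{n,m}(W)A(n+m,\theta)$, and the actual number never exceeds $A(n,\theta)$.
\end{proof}

For $m=1$ and an interval $W$, the first half of this proof is the strip projection of \cite{BM}, in the case where the angle does not decrease.

We need some standard estimates. Put
$$
c_n:=\frac{\Gamma((n+1)/2)}{\sqrt\pi\,\Gamma(n/2)} .
$$
The latitude $\alpha\in(-\pi/2,\pi/2)$ of a uniformly random point of $\Sp^n$ has density $c_n\cos^{n-1}\alpha$.

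\begin{lem}\label{est}
For $n\ge1$ we have $c_n^2>(2n-1)/(4\pi)$. For $n\ge2$ and $0<\phi\le\pi/2$ we have
$$
\frac{\sin^{n-1}\phi}{\sqrt{2\pi n}}\le\Omega_n(\phi)\le\frac{\sin^{n-1}\phi}{2},\qquad A(n,\phi)\ge\frac{2}{\sin^{n-1}\phi}. \eqno(6)
$$
\end{lem}

\begin{proof}
Let $d_n=c_n^2/(2n-1)$. Since $c_{n+2}=c_n(n+1)/n$,
$$
\frac{d_{n+2}}{d_n}=\frac{2n^3+3n^2-1}{2n^3+3n^2}<1 .
$$
By Stirling's formula $d_n\to1/(4\pi)$. This proves the first claim.

Next,
$$
\Omega_n(\phi)=c_{n-1}\sin^{n-1}\phi\int_0^1\frac{r^{n-2}\,dr}{\sqrt{1-r^2\sin^2\phi}} .
$$
The integral increases with $\phi$, and $\Omega_n(\pi/2)=1/2$. This gives the upper bound on $\Omega_n(\phi)$. The integral is at least $1/(n-1)$. So the lower bound follows from the first claim and $n(2n-3)\ge2(n-1)^2$.

Finally, the caps of radius $\phi$ around the points of a largest $\phi$--code cover the sphere. Hence $A(n,\phi)\ge1/\Omega_n(\phi)$.
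\end{proof}

\begin{thm}\label{one}
Let $0<\theta\le\pi/2$. Put
$$
q:=\tan\left(\frac\pi4-\frac\theta2\right),\qquad \gamma(\theta):=\frac1{\sqrt\pi}\int_q^1e^{-r^2}\,dr .
$$
Then for every $n\ge1$
$$
A(n+1,\theta)\le\frac{A(n,\theta)}{\gamma(\theta)}<\frac{7}{2\sin(\theta/2)}\,A(n,\theta). \eqno(7)
$$
\end{thm}

\begin{proof}
For $q\le r\le1$ we have
$$
\frac{2r}{1+r^2}\ge\frac{2q}{1+q^2}=\sin(\pi/2-\theta)=s .
$$
So the interval $W_b:=[qb,b]$ is $\theta$--admissible for every $b>0$.

Let $x$ be uniform on $\Sp^n$, with latitude $\alpha$. Then $t=w(x)=\tan(\alpha/2)$ has density
$$
\rho(t)=2c_n\,\frac{(1-t^2)^{n-1}}{(1+t^2)^n},\qquad -1<t<1. \eqno(8)
$$
Put $\nu=2n-1$. Expanding the logarithms gives
$$
\log\frac{(1-t^2)^{n-1}}{(1+t^2)^n}=-\nu t^2+\sum_{i\ge1}t^{4i}\left(\frac1{2i}-\frac{\nu t^2}{2i+1}\right).
$$
If $\nu t^2<1$, every term of the sum is non-negative. Lemma \ref{est} then yields
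$$
\rho(t)\ge\sqrt{\nu/\pi}\;e^{-\nu t^2}\qquad\mbox{for }|t|<1/\sqrt\nu .
$$
With $b=1/\sqrt\nu$ we obtain $\mu_{n,1}(W_b)\ge\gamma(\theta)$. The first inequality in (7) now follows from Proposition \ref{proj}.

For the second one, note that
$$
1-q=\frac{2\sigma}{\cos(\theta/2)+\sin(\theta/2)}\ge\sqrt2\,\sigma .
$$
Thus $\gamma(\theta)\ge\sqrt2\,\sigma/(e\sqrt\pi)>2\sigma/7$.
\end{proof}

\begin{cor}\label{kiss}
For every $n\ge1$ we have $k(n+1)<\frac{11}3\,k(n)$.
\end{cor}

\begin{proof}
For $\theta=\pi/3$ we have $q=2-\sqrt3$, and
$$
\int_0^1e^{-r^2}dr>0.7468,\qquad \int_0^qe^{-r^2}dr\le q-\frac{q^3}3+\frac{q^5}{10}<0.2617 .
$$
Therefore $\gamma(\pi/3)>0.4851/1.7725>3/11$.
\end{proof}

\noindent{\bf Example 1.} Let $n=m=1$, $\theta=\pi/3$ and $W=[2-\sqrt3,1]$. Then $U(W)$ is an arc of $120^\circ$ with its midpoint removed, so $\mu_{1,1}(W)=1/3$. Proposition \ref{proj} gives $k(2)\le3k(1)=6$, which is sharp.

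\medskip

We add two observations.

(i) For every $\theta\le\pi/2$ the constant in (7) is within a factor $7$ of the best possible one. Indeed, by (6) a constant that is valid for all $n$ is at least $1/\sin\theta\ge1/(2\sigma)$.

(ii) The exponential growth of $k(n)$ cannot come from a sparse set of dimensions. By (1) and Corollary \ref{kiss}, the set of $n$ with $k(n+1)\ge1.1\,k(n)$ has lower density at least
$$
\frac{\log(2/\sqrt3)-\log1.1}{\log(11/3)-\log1.1}>0.04 .
$$

\medskip

Iterating Corollary \ref{kiss} costs a factor $11/3$ for each dimension. If all the dimensions are removed at once, this rate drops to $2$.

\begin{thm}\label{many}
Let $0<\theta\le\pi/2$. Then for all $n,m\ge1$
$$
A(n+m,\theta)\le\frac{36\sqrt m}{\sin^m(\theta/2)}\,A(n,\theta). \eqno(9)
$$
In particular, $k(n+m)\le36\sqrt m\,2^m\,k(n)$.
\end{thm}

\begin{proof}
For $m\le2$ this follows from Theorem \ref{one}. Let $m\ge3$, and let $x=(x',u)$ be uniform on $\Sp^{n+m-1}$, with $|u|=\sin\alpha$. The direction of $w(x)$ is uniform on $\Sp^{m-1}$ and independent of $\alpha$. The density of $\alpha\in(0,\pi/2)$ is proportional to $\sin^{m-1}\alpha\,\cos^{n-1}\alpha$.

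We first show that $y:=\log|w(x)|=\log\tan(\alpha/2)$ is concentrated, uniformly in $n$. Since $d\alpha/dy=\sin\alpha$, the density of $y$ on $(-\infty,0)$ is $e^{-V(y)}$, where
$$
V=-m\log\sin\alpha-(n-1)\log\cos\alpha+\mbox{const}.
$$
Differentiating twice with respect to $y$ gives
$$
V''=\left(m+(n-1)(1+\cos^{-2}\alpha)\right)\sin^2\alpha\ge(n+m-1)\sin^2\alpha .
$$
We use the one-dimensional Brascamp--Lieb inequality \cite{BL}: a random variable with density $e^{-V}$ on an interval, where $V''>0$, has variance at most ${\mathbb E}(1/V'')$. The variable $\sin^2\alpha$ has the beta distribution with parameters $m/2$ and $n/2$, so ${\mathbb E}\sin^{-2}\alpha=(n+m-2)/(m-2)$. Therefore
$$
{\rm Var}\,y\le\frac1{m-2}\le\frac3m .
$$
By Chebyshev's inequality, $y$ lies in a fixed interval of length $6/\sqrt m$ with probability at least $2/3$. Put $\ell:=\sigma/\sqrt m$. That interval is covered by $\lceil6/\sigma\rceil\le7/\sigma$ intervals of length $\ell$. One of them, say $I$, contains $y$ with probability at least $2\sigma/21$.

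Define $\psi\in(0,\pi/4)$ by $\sin^2\psi=\sigma^2(1-\frac1{2m})$. Fix a unit vector $e\in\R^m$, and let
$$
W:=\{w\ne0:\ \log|w|\in I,\ \ w\cdot e\ge|w|\cos\psi\}.
$$
We have $\cos2\psi=s+\ell^2\ge s\cosh\ell$, because $0\le s\le1$ and $\ell\le1$. So for $v,w\in W$
$$
2\,v\cdot w\ge2|v||w|\cos2\psi\ge2s\,|v||w|\cosh\ell\ge s\,(|v|^2+|w|^2).
$$
Thus $W$ is $\theta$--admissible.

Bernoulli's inequality gives $(1-\frac1{2m})^{(m-1)/2}\ge3/4$. By independence and (6),
$$
\mu_{n,m}(W)\ge\frac{2\sigma}{21}\,\Omega_m(\psi)\ge\frac{2\sigma}{21}\cdot\frac34\cdot\frac{\sigma^{m-1}}{\sqrt{2\pi m}}>\frac{\sigma^m}{36\sqrt m}.
$$
It remains to apply Proposition \ref{proj}.
\end{proof}

\section{Bounds for codes in spherical caps}

If $\phi<\theta\le\pi/2$, some largest code in a cap of radius $\phi$ lies on the boundary of the cap \cite{BM,M08}. For larger caps, Barg and Musin \cite{BM} proved that the problem for caps and the problem for the whole sphere are equivalent on the exponential scale. Theorem \ref{one} makes them equivalent up to a factor that does not depend on the dimension.

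\begin{thm}\label{cap}
Let $n\ge2$ and $0<\theta/2\le\phi\le\pi/2$, and let $\theta'$ be given by (3). Then
$$
A(n-1,\theta')\le A(n,\theta,\phi)\le A(n,\theta',\pi/2). \eqno(10)
$$
If moreover $\theta'\le\pi/2$, then
$$
A(n-1,\theta')\le A(n,\theta,\phi)\le\frac{A(n-1,\theta')}{\gamma(\theta')}. \eqno(11)
$$
\end{thm}

\begin{proof}
The boundary of the cap is a sphere of Euclidean radius $\sin\phi$. By (3), a $\theta'$--code placed on it is a $\theta$--code in $\Sp^{n-1}$. This gives the lower bound.

For the upper bound we use stereographic coordinates $\xi\in\R^{n-1}$ with origin at the center of the cap. The cap is $\{|\xi|\le1/\lambda\}$, where $\lambda:=\cot(\phi/2)\ge1$, and the hemisphere with the same center is $\{|\xi|\le1\}$. The Euclidean distance between the points with coordinates $\xi$ and $\eta$ is
$$
\frac{2\,|\xi-\eta|}{\sqrt{(1+|\xi|^2)(1+|\eta|^2)}} .
$$
The map $\xi\mapsto\lambda\xi$ takes the cap onto the hemisphere. It multiplies this distance by $\sqrt{h(|\xi|)\,h(|\eta|)}$, where
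$$
h(r):=\frac{\lambda(1+r^2)}{1+\lambda^2r^2}.
$$
The function $h$ is non-increasing for $r\ge0$, and $h(1/\lambda)=1/\sin\phi$. So a $\theta$--code in the cap is mapped to a $\theta'$--code in the hemisphere. This proves (10).

Finally, (11) follows from $A(n,\theta',\pi/2)\le A(n,\theta')$ and Theorem \ref{one}.
\end{proof}

In other words, when $\theta'\le\pi/2$ the boundary of the cap alone carries a code of at least $\gamma(\theta')$ times the optimal size. We can also vary the dimension and the angle together.

\begin{cor}\label{reg}
Let $0<\theta\le\pi/2$ and $T>0$. There is a constant $K=K(\theta,T)$ such that for all sufficiently large $n$
$$
\frac1K\le\frac{A(n',\vartheta)}{A(n,\theta)}\le K\qquad\mbox{whenever }\ |n'-n|\le T,\quad |\vartheta-\theta|\le\frac Tn .
$$
\end{cor}

\begin{proof}
By Theorem \ref{many} and monotonicity in the dimension, $A(n',\theta)/A(n,\theta)$ lies between two positive constants.

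Let $\theta_1\le\theta_2$ be the angles $\theta$ and $\vartheta$ in increasing order. Define $\phi\le\pi/2$ by $\sin\phi=\sin(\theta_1/2)/\sin(\theta_2/2)$. The first inequality in (4), together with (10), gives
$$
\Omega_{n'}(\phi)\,A(n',\theta_1)\le A(n',\theta_2)\le A(n',\theta_1).
$$
Here $\cos\phi\le a/\sqrt{n'}$ for some $a=a(\theta,T)$. A coordinate of a uniform point of $\Sp^{n'-1}$, multiplied by $\sqrt{n'}$, converges in distribution to a standard normal variable. Hence $\Omega_{n'}(\phi)$ is bounded below by a positive constant for large $n$.
\end{proof}

\section{Bounds for one-sided kissing numbers}

Corollary \ref{kiss} shows that for every $n\ge2$
$$
k(n-1)\le B(n)\le k(n)<\frac{11}3\,k(n-1). \eqno(12)
$$
So the three numbers in conjecture (2) always have the same order of magnitude. We now bound their differences from below.

\begin{thm}\label{gap}
Let $n\ge2$. Let $C$ be a $\pi/3$--code in a closed hemisphere of\, $\Sp^n$, and suppose that $|C|\le(7/4)^{(n-1)/2}$. Then at least $(49/48)^{(n-1)/2}$ points of the complementary open hemisphere can be added to $C$ so that it remains a $\pi/3$--code.
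\end{thm}

\begin{proof}
Write the points of $C$ as $(y',h)$, where $y'\in\R^n$, $|y'|\le1$ and $h\le0$. Call $z\in\Sp^{n-1}$ {\em free} if $z\cdot y'\le\sqrt{3/7}$ for all points of $C$. By (6), the set of points that are not free has measure at most
$$
|C|\cdot\frac12\left(\frac47\right)^{(n-1)/2}\le\frac12 .
$$
Again by (6), there is a set $Z\subset\Sp^{n-1}$ with pairwise inner products at most $1/7$ and with $|Z|\ge2\,(49/48)^{(n-1)/2}$. Averaging over rotations, we may assume that at least half of the points of $Z$ are free.

For each free $z\in Z$ add the point
$$
\left(\sqrt{7/12}\;z,\ \sqrt{5/12}\,\right)\in\Sp^n .
$$
Two distinct new points have inner product at most $\frac7{12}\cdot\frac17+\frac5{12}=\frac12$. A new point and a point of $C$ have inner product at most $\sqrt{7/12}\,\sqrt{3/7}=\frac12$.
\end{proof}

\begin{cor}\label{diff}
For all sufficiently large $n$,
$$
B(n)-k(n-1)>1.01^n,\qquad k(n)-B(n)>1.01^n .
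$$
\end{cor}

\begin{proof}
Since $2^{0.804}<7/4$, the upper bound in (1) shows that for large $n$ every $\pi/3$--code in $\Sp^{n-1}$ has at most $(7/4)^{(n-2)/2}$ points. So Theorem \ref{gap} applies in $\Sp^{n-1}$.

For the first inequality, apply it to a code of size $k(n-1)$ on the equator. The enlarged code lies in a closed hemisphere. For the second, apply it to a code of size $B(n)$ in a closed hemisphere. In both cases we add at least $(49/48)^{(n-2)/2}$ points, and $\sqrt{49/48}>1.01$.
\end{proof}

\section{Concluding Remarks}

We end with three questions that the results above leave open.

\subsection{Towards a proof of the conjecture on $B(n)$}

Every code has at least half of its points in some hemisphere, so $k(n)\le2B(n)$. Together with (12) this gives
$$
\frac23\le\frac{B(n)}{\bar K(n)}<\frac{11}7\qquad\mbox{for all }n\ge2 .
$$
By observation (ii), conjecture (2) would imply that $B(n)\ge1.04\,k(n-1)$ on a set of dimensions of positive lower density. Our constructions do not prove this. The maps in Sections 2 and 3 never increase the number of points, and the number of points that Theorem \ref{gap} guarantees is an exponentially small fraction of $k(n)$.

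\subsection{The best constant}

Example 1 and Corollary \ref{kiss} give $3\le\sup_n k(n+1)/k(n)\le11/3$. For large $n$ the strip can be chosen slightly better. By (8), the density of $\sqrt\nu\,t$ converges to $e^{-r^2}/\sqrt\pi$, and taking $b=1.19/\sqrt\nu$ in the proof of Theorem \ref{one} gives
$$
\limsup_{n\to\infty}\frac{k(n+1)}{k(n)}<3.58 .
$$
Is it true that $k(n+1)\le3k(n)$ for all $n$?

\subsection{Antipodal codes and lattices}

An admissible set cannot contain both $w$ and $-w$ unless $w=0$. So Proposition \ref{proj} destroys central symmetry, and it also destroys lattice structure. We do not know whether the ratio in consecutive dimensions is bounded for antipodal kissing configurations or for lattice kissing numbers.

\end{document}
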